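# A short proof of identifiability for cure models with copula based dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delhelle, El Ghouch and Van Keilegom (2026) identify a mixture cure model with dependent censoring under either of two sets of assumptions. We prove their theorem in full from two elementary relations, with no outside result. For every copula family they consider, we also give a simpler argument of a different kind. Once the censoring distribution is known, Rolle's theorem identifies the copula parameter and the event probability together, at a single time point. This argument uses two of their seven assumptions and asks only that the latency family be identifiable. It needs no truncation, no covariate and no expansion of the latency density.

## 1 Introduction

In many survival studies the censoring time $C$ carries information about the event time $T$, and some subjects never experience the event. Since only the earlier time is recorded, the joint distribution cannot be recovered without restrictions (Tsiatis, 1975). A common remedy is to link the two margins by a parametric copula.

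Czado and Van Keilegom (2023) identify parametric margins in such a model by comparing densities at an endpoint of the time axis. Delhelle and Van Keilegom (2025) add a cure fraction, with a latency distribution of bounded support. Delhelle et al. (2026) add covariates and administrative censoring, and admit certain unbounded latencies. Their main result, Theorem 3.1, has two alternatives. The first is deduced from the 2025 theorem and the second is proved separately. Applying either one requires limit computations for the latency family and for the copula.

This note makes two simplifications. First, we read both alternatives from the same two relations, which gives a self-contained proof of the whole theorem. For arbitrary copula families the gain is modest. The steps are those of the papers above, and we have not shortened the existing argument for the second alternative taken alone.

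The second simplification changes the argument. Two observationally equivalent models produce two conditional probability curves that meet twice, whereas distinct curves from any of the usual copula families meet at most once. This one observation replaces both alternatives, and the work of checking them, for all the families treated by Delhelle et al. (2026).

The second argument has several antecedents. D'Haen et al. (2024) identify the censoring margin, then the copula, then the rest of a parametric event margin, by computations specific to each copula. Schwarz et al. (2013) recover the copula and one margin from the other margin, for bounded Archimedean generators, when the observed time is independent of the censoring indicator. Our crossing condition is a strict variant of the "more regression dependent" ordering of Yanagimoto and Okamoto (1969). That ordering was studied for standard families by Fang and Joe (1992) and Joe (1997), and Han and Vytlacil (2017) used it for identification in bivariate binary choice models. We are not aware of an earlier use of it with Rolle's theorem under dependent censoring.

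Section 2 recalls the model, Section 3 states the results and Section 4 discusses them. All proofs are in the Appendix.

## 2 The model

We observe covariates $X$, the time $Y=\min(T,C,A)$, and which of the three times equals $Y$. The administrative censoring time $A$ has support $[0,\infty)$ and is independent of $(T,C,X)$. The model is

$$P(T\le t,\ C\le c\mid X=x)=\mathcal C_{\theta}\{\pi_p(x)F_{\beta_U}(t|x),\ F_{\beta_C}(c|x)\}.\tag{1}$$

Here $\pi_p(x)\in(0,1)$ is the incidence, $F_{\beta_U}$ is the latency distribution, and $\theta=\theta_\tau(x)$ is the copula parameter. The cure threshold is $\check\tau(x)=\inf\{y:F_{\beta_U}(y|x)=1\}$. As in Delhelle et al. (2026), the censoring density $f_{\beta_C}$ is taken to be positive on $(0,\infty)$, and the copulas have partial derivatives

$$h^1_\theta(v|u)=\partial_u\mathcal C_\theta(u,v),\qquad h^2_\theta(u|v)=\partial_v\mathcal C_\theta(u,v).$$

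Each scalar parameter has the form $g(\alpha^\top x)$, with a one-to-one link $g$ and a free coefficient vector $\alpha$. These vectors make up $\beta=(\tau,p,\beta_U,\beta_C)$. The components of $X$ are linearly independent, and the first equals $1$. Hence a parameter known for all $x$ determines its coefficients, because $g(\alpha^\top X)=g(\tilde\alpha^\top X)$ gives $(\alpha-\tilde\alpha)^\top X=0$.

For given $(y,x)$ we write

$$u=\pi_p(x)F_{\beta_U}(y|x),\qquad v=F_{\beta_C}(y|x).$$

A tilde marks the same quantities under a second vector $\tilde\beta$. We omit the arguments $y$ and $x$ when they are clear.

## 3 Identifiability of the model

Up to factors involving only the law of $A$, the likelihood contributions of the three types of observation are

$$l_T=\pi_pf_{\beta_U}\{1-h^1_\theta(v|u)\},\qquad l_C=f_{\beta_C}\{1-h^2_\theta(u|v)\},\qquad l_A=1-u-v+\mathcal C_\theta(u,v).$$

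The model is *identified* if $(l_T,l_C,l_A)=(\tilde l_T,\tilde l_C,\tilde l_A)$, for all $y>0$ and all $x$ in the support of $X$, forces $\beta=\tilde\beta$.

Assumptions A1–A7 below are those of Delhelle et al. (2026), without the trivial converse implications. Each is required for all $\beta,\tilde\beta$, and ratios are understood to be defined near the endpoint concerned.

**Assumptions.**

- **A1.** For each $e\in\{0,\infty\}$: if $f_{\beta_C}/f_{\tilde\beta_C}\to1$ as $y\to e$ for all $x$, then $\beta_C=\tilde\beta_C$.
- **A2.** For some $e\in\{0,\infty\}$ not depending on $(\beta,x)$, $h^2_\theta(u|v)\to0$ as $y\to e$.
- **A3.** For all $x$, $h^1_\theta(v|u)\to0$ as $y\to0$.
- **A4.** If $f_{\beta_U}/f_{\tilde\beta_U}\to1$ as $y\to0$ for all $x$, then $\beta_U=\tilde\beta_U$.
- **A5.** If $h^2_\theta(\pi_p|v)=h^2_{\tilde\theta}(\pi_{\tilde p}|v)$ for all $x$ and all $y>\check\tau(x)$, then $(p,\tau)=(\tilde p,\tilde\tau)$.
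- **A6.** If $\pi_pf_{\beta_U}/(\pi_{\tilde p}f_{\tilde\beta_U})\to1$ as $y\to0$ for all $x$, then $(p,\beta_U)=(\tilde p,\tilde\beta_U)$.
- **A7.** If $h^2_\theta(u|v)=h^2_{\tilde\theta}(u|v)$ for all $x$ and $y$, then $\tau=\tilde\tau$.

We add one condition on the copula family alone and one on the latency family alone.

- **B1.** If $(\theta,u)\ne(\tilde\theta,\tilde u)$, with arbitrary $u\in(0,1)$ and $\tilde u\in[0,1)$, then $h^2_\theta(u|w)=h^2_{\tilde\theta}(\tilde u|w)$ for at most one $w\in(0,1)$.
- **B2.** If $F_{\beta_U}(\cdot|x)=F_{\tilde\beta_U}(\cdot|x)$ for all $x$, then $\beta_U=\tilde\beta_U$.

Condition B2 is necessary for identification. It follows from A4 and also from A6, since identical distributions have density ratio one.

**Theorem 3.1 (Identification).** *Suppose that A1 and A2 hold. Then model (1) is identified under each of the following sets of assumptions:*

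- *(a) A3, A4 and A5;*
- *(b) A3, A6 and A7;*
- *(c) B1 and B2.*

Parts (a) and (b) together are Theorem 3.1 of Delhelle et al. (2026). By the next result, part (c) contains both of them for every copula family for which that paper checks the assumptions.

**Theorem 3.2 (Assumption B1).** *Condition B1 holds for the Frank, Gaussian ($|\theta|<1$), Gumbel and Joe families, and for the Clayton family ($\theta>0$) rotated by 0, 90, 180 or 270 degrees.*

**Remark 3.1.** Assumption A2 holds, whatever the margins, for the following families:

- Frank, and Clayton rotated by 90, 180 or 270 degrees;
- Gumbel and Joe with $\theta>1$;
- Gaussian restricted to $\theta\le0$ or to $\theta>0$.

**Remark 3.2.** Condition B1 implies A5 when the cure thresholds are finite, and implies A7 when $h^2_\theta$ is continuous on $(0,1)^2$. Theorem 3.2(c) of Delhelle et al. (2026) therefore holds without its extra conditions for the rotated Clayton families.

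Assumption A1 holds for log-normal, log-logistic, Weibull and Gamma censoring (Delhelle and Van Keilegom, 2025, Theorem 3.2(b) of the arXiv version). With such a censoring family and a copula from Remark 3.1, the model is thus identified **if and only if B2 holds**.

This settles two cases that A6 does not reach. The first is a non-truncated Weibull or Gamma latency with a binary covariate or with none. Delhelle et al. (2026) describe the binary case as not identifiable in the proof of their Remark 3.1, but what fails there is only the sufficient condition A6.

The second is the log-Student-t latency, whose density is proportional to

$$y^{-1}\{1+(\log y-\mu)^2/(\nu\sigma^2)\}^{-(\nu+1)/2}.$$

Two such densities differing only in $\mu$ have a ratio tending to one as $y\to0$. So A6 fails for this family, contrary to Theorem 3.2(a) of that paper. Identifiability nevertheless holds, by part (c) above.

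## 4 Discussion and future research

The earlier route to identifying a concrete model separates truncated from non-truncated latencies. It then expands each latency density at zero for A4 or A6, and checks A3 together with A5 or A7 for each copula, sometimes with conditions on the margins. In part (c), all of this is replaced by Rolle's theorem and one property of the copula family. The cure fraction needs no separate treatment, because it is the limit of a survival function that has already been identified.

The proof of part (c) recovers $P(T\le y\mid X=x)$ without using its parametric form. It would therefore be natural to study estimation with a nonparametric latency. We do not address here how accurate such estimators can be.

## References

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

Delhelle, M., El Ghouch, A. and Van Keilegom, I. (2026). Copula based dependent censoring in cure models with covariates. arXiv:2608.26212.

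Delhelle, M. and Van Keilegom, I. (2025). Copula based dependent censoring in cure models. *TEST* 34. arXiv:2403.07963.

D'Haen, M., Van Keilegom, I. and Verhasselt, A. (2024). Quantile regression under dependent censoring with unknown association. arXiv:2410.05069.

Fang, Z. and Joe, H. (1992). Further developments on some dependence orderings for continuous bivariate distributions. *Annals of the Institute of Statistical Mathematics* 44, 501–517.

Han, S. and Vytlacil, E. J. (2017). Identification in a generalization of bivariate probit models with dummy endogenous regressors. *Journal of Econometrics* 199, 63–73.

Joe, H. (1997). *Multivariate Models and Dependence Concepts*. Chapman & Hall.

Schwarz, M., Jongbloed, G. and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. *Canadian Journal of Statistics* 41, 291–303.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences USA* 72, 20–22.

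Yanagimoto, T. and Okamoto, M. (1969). Partial orderings of permutations and monotonicity of a rank correlation statistic. *Annals of the Institute of Statistical Mathematics* 21, 489–506.

## Appendix: Proofs

### Proof of Theorem 3.1

Let $\beta$ and $\tilde\beta$ give the same contributions. By A2, the equality $l_C=\tilde l_C$ gives $f_{\beta_C}/f_{\tilde\beta_C}\to1$ as $y\to e$. So $\beta_C=\tilde\beta_C$ by A1. (This is the endpoint argument of Czado and Van Keilegom.) Thus $v=\tilde v$, and cancelling $f_{\beta_C}$ leaves

$$h^2_\theta(u|v)=h^2_{\tilde\theta}(\tilde u|v)\qquad\text{for all }y,x.\tag{2}$$

*Parts (a) and (b).* By A3, the equality $l_T=\tilde l_T$ gives

$$\lim_{y\to0}\frac{\pi_pf_{\beta_U}}{\pi_{\tilde p}f_{\tilde\beta_U}}=1\qquad\text{for all }x.\tag{3}$$

Under (b), relation (3) and A6 identify $(p,\beta_U)$, and then (2) and A7 identify $\tau$.

Under (a), we use the relations in the opposite order. Note that A5 can be applied at a single $x$, by using the intercept-only vectors $(\alpha^\top x,0,\dots,0)$. Fix $x$ and, by symmetry, let $\beta$ have the larger cure threshold there. For $y>\check\tau(x)$ we have $u=\pi_p$ and $\tilde u=\pi_{\tilde p}$, so (2) and A5 give $(\pi_p,\theta)=(\pi_{\tilde p},\tilde\theta)$ at $x$. This identifies $(p,\tau)$, and then (3) and A4 identify $\beta_U$.

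*Part (c).* Fix $(y,x)$ with $u$ and $\tilde u$ not both zero, and put

$$D(w)=\{\mathcal C_\theta(u,w)-u\}-\{\mathcal C_{\tilde\theta}(\tilde u,w)-\tilde u\}.$$

We have $D(v)=0$ because $l_A=\tilde l_A$, and $D(1)=0$ because copulas have uniform margins. By Rolle's theorem,

$$D'(w)=h^2_\theta(u|w)-h^2_{\tilde\theta}(\tilde u|w)$$

vanishes somewhere in $(v,1)$. By (2) it also vanishes at $v\in(0,1)$. Hence B1 gives $(\theta,u)=(\tilde\theta,\tilde u)$.

For each $x$ this applies to all large $y$, so $\tau=\tilde\tau$. It also shows that $u=\tilde u$ for all $(y,x)$. Letting $y\to\infty$ gives $p=\tilde p$, and B2 then gives $\beta_U=\tilde\beta_U$. ∎

### Proof of Theorem 3.2

Write $q(w)=h^2_\theta(u|w)$. In each family, $q(w)$ increases strictly from $0$ to $1$ as $u$ runs over $[0,1]$. So we need only compare curves with $\theta\neq\tilde\theta$ and $u,\tilde u\in(0,1)$.

A rotation replaces $q$ by $1-h^2_\theta(1-u|w)$, by $h^2_\theta(u|1-w)$, or by $1-h^2_\theta(1-u|1-w)$. Each of these operations preserves B1, so it suffices to treat the unrotated families.

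*Frank and Gaussian.* We have, respectively,

$$\operatorname{logit}q=c-\theta w,\qquad \Phi^{-1}(q)=\frac{\Phi^{-1}(u)-\theta\,\Phi^{-1}(w)}{\sqrt{1-\theta^2}},$$

where $c$ does not depend on $w$. In these coordinates the two curves are lines with different slopes, so they meet at most once.

For the other families we show that, at any common point $(w,q)$, the curve with the larger parameter has a strictly smaller derivative. This suffices, because a continuously differentiable function on an interval whose derivative is negative at each of its zeros has at most one zero.

*Clayton.* Here $q=\{1+(u^{-\theta}-1)w^\theta\}^{-(1+\theta)/\theta}$, so

$$-wq'/q=(1+\theta)\{1-q^{\theta/(1+\theta)}\}.$$

For fixed $q$, both factors are positive and strictly increasing in $\theta$.

*Gumbel and Joe.* Let $m=\theta-1>0$. For $z>0$ and $0<\kappa<1$ define

$$G(m,z,\kappa)=m(1-\kappa e^{-z/m})=m(1-\kappa)+\kappa\int_0^ze^{-r/m}\,dr.$$

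The first form shows that $G$ is positive and decreasing in $\kappa$. The second shows that it is strictly increasing in $m$ and in $z$.

The Gumbel copula is $e^{-N}$, where $N=\{(-\log u)^\theta+t^\theta\}^{1/\theta}$ and $t=-\log w$. Put $z=m\log(N/t)>0$. Then $dN/dt=e^{-z}$, and differentiation gives

$$q=\exp\{-z-t(e^{z/m}-1)\},\qquad -\frac{wq'}{q}=1-e^{-z}+\frac{G(m,z,e^{-z})}{t}.\tag{4}$$

The Joe copula is $1-(1-w)R^{1/\theta}$, where $R=1-a+a(1-w)^{-\theta}$ and $a=(1-u)^\theta$. Put $z=(m/\theta)\log R>0$. Then $q=(1-a)e^{-z}$ and $R=e^{z+z/m}$. Eliminating $a$ gives

$$q=e^{-z}-\frac{e^{z/m}-e^{-z}}{(1-w)^{-1-m}-1},\qquad -\frac{(1-w)q'}{q}=G(m,z,q).\tag{5}$$

For fixed $w$, the expressions for $q$ in (4) and (5) are strictly increasing in $m$ and strictly decreasing in $z$. At a common point of two curves, the one with larger $m$ therefore has larger $z$. By the monotonicity of $G$, it has strictly larger $-q'$.

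Finally, $\theta=1$ gives a constant curve, while $q'<0$ for $\theta>1$. ∎

### Proof of Remark 3.1

We read the limits from the formulas above, noting that $e^c=(e^{-\theta u}-1)/(e^{-\theta}-e^{-\theta u})$ for the Frank copula.

As $y\to0$ we have $(u,v)\to(0,0)$. Then $q(v)\to0$ for the Frank family, the Gaussian family with $\theta\le0$, and the Clayton family rotated by 90 or 270 degrees.

As $y\to\infty$ we have $(u,v)\to(\pi_p,1)$ with $0<\pi_p<1$. Then $q(v)\to0$ for the Gaussian family with $\theta>0$ and the Clayton family rotated by 180 degrees. The same holds for the Gumbel and Joe families, where $q\le e^{-z}$ and $z\to\infty$. ∎

### Proof of Remark 3.2

The hypothesis of A5 says that two curves agree on an interval, so B1 gives its conclusion.

For A7, suppose that its hypothesis holds and that $\theta\ne\tilde\theta$ at some $x$. Put $d(s,w)=h^2_\theta(s|w)-h^2_{\tilde\theta}(s|w)$. The function $d(\pi_p,\cdot)$ integrates to zero over $(0,1)$ and has at most one zero. It therefore takes opposite signs at some $w_1<w_2<1$.

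For large $y$, continuity gives the same signs for $d(u,\cdot)$, which then has a zero in $(w_1,w_2)$. It also vanishes at $v$, and $v>w_2$ for large $y$. This contradicts B1. ∎
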